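# Optimal Programs with One Consumption Good, Many Capital Goods and Many Consumers: Exact Conditions for Stability under Every Production Function

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the aggregative model of optimal growth, optimal programs settle down however heavily the future is discounted. Mitra and Ray (1984) showed how little this depends on convexity or differentiability. For any continuous, increasing production function with bounded growth, and any concave utility function, the distance between the optimal stock and the set of stationary optimal stocks tends to zero. (See also Majumdar and Nermuth (1982), Dechert and Nishimura (1983), and Kamihigashi and Roy (2007).)

These arguments rely on the fact that the states of the economy lie on a line. This is no longer so with several capital goods, or with several consumers whose relative positions change over time. The general turnpike theorems for such economies require convexity and a discount factor close to one (Scheinkman (1976), Bewley (1982), McKenzie (1986)). Without patience, even convex economies can display essentially any dynamics (Boldrin and Montrucchio (1986)).

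Two lines of work dispense with patience. Scheinkman (1978) and Boldrin and Montrucchio (1988, 1995) prove stability for a single decision maker whose concave reduced-form return is separable or "acyclic". Lucas and Stokey (1984) introduce many consumers with recursive preferences, and study the dynamics of two-person exchange. In that framework Benhabib, Jafarey and Nishimura (1988) establish local stability with production, and Epstein (1987) proves global turnpike theorems for smooth economies in continuous time.

This paper determines how far the Mitra–Ray theorem extends. We consider deterministic economies with one consumption good and finitely many consumers, each with his own continuous recursive preferences. The capital stock ranges over an arbitrary compact metric space. Feasible transitions vary continuously with the stock, and any stock may be kept unchanged if output covers its maintenance. We call such an economy *stable* if every Pareto optimal program approaches the set of stationary optimal states. Our questions are: (a) what makes an economy stable; (b) whether anything less would do; and (c) what this means in familiar models.

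As for (a), two inequalities suffice. Investment costs are *acyclic* if going round a cycle of stocks never costs less than maintaining each of them for one period. A consumer is *acyclic* if, along any periodic stream, his average consumption is at least the average of the constant consumption levels equivalent to its continuations. If costs and all consumers are acyclic, the economy is stable (Theorem 3.1). No convexity, differentiability or patience is assumed, and the stocks need not be ordered. The number of periods spent at a given distance or more from the stationary optimal states is bounded uniformly over optimal programs.

As for (b), neither inequality can be weakened if stability is to hold for every production function. If costs are not acyclic, then for every discount factor some production function leaves a consumer with linear utility without any stationary optimal stock (Theorem 4.1). If a consumer is not acyclic, then for some production function of the Mitra–Ray model he cycles forever, away from the stationary optimal stocks (Theorem 4.2). Thus if a cost function and each of several consumers pass these stand-alone tests, every economy assembled from them is stable.

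As for (c), a consumer is acyclic whenever future utility is a normal good. An additive consumer is acyclic exactly when his utility function is concave. With geometric depreciation at rates strictly between zero and one, a continuous non-decreasing cost of gross investment is acyclic exactly when it is convex and separable across goods of different durability (Theorem 5.2). Increasing returns in production are therefore harmless, while increasing returns in installation need not be.

Finally, suppose that the technology is also convex and productive, and that preferences are smooth with increasing marginal impatience. Then all optimal programs that give every consumer something converge to one stationary state (Theorem 6.1). This is a global stability theorem in discrete time for economies of the Lucas–Stokey type, with any number of consumers and capital goods.

Several ingredients are borrowed. The inequality on costs is the additive acyclicity of Boldrin and Montrucchio (1988), a form of cyclical monotonicity (Rockafellar (1970)). They impose it on reduced-form utility, where it can fail in our economies even with one consumer. For concave additive utility, the inequality on preferences amounts to a use of Jensen's inequality that is familiar from the one-sector literature (see Kamihigashi and Roy (2007)). Normality appears in Beals and Koopmans (1969), Iwai (1972), and Benhabib, Jafarey and Nishimura (1988). Summing non-negative losses is the value-loss method of turnpike theory, and building a technology from a prescribed value function follows Boldrin and Montrucchio (1986). The step taken here is to measure every utility in units of the consumption good. The two inequalities then have the same form, they can be added across consumers and capital goods, and each turns out to be necessary.

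## 2. The Model

### 2 a. Feasible Sets

There are $H\ge1$ consumers and one consumption good. A *stock* is a point of a set $X$. With stock $x$, the economy produces $F(x)$, and it must spend $C(x,y)$ to begin the next period with stock $y$. Further restrictions, such as irreversibility, are described by a set $\Omega\subset X\times X$. Let
$$\Phi(x)=\{y:(x,y)\in\Omega,\ C(x,y)\le F(x)\}.$$
The following assumptions are maintained.

(F.1) *$X$ is a compact metric space, $F$ and $C$ are continuous on $X$ and $X\times X$, and $\Omega$ is closed and contains $(x,x)$ for every $x$.*

(F.2) *$\Phi$ is non-empty valued and lower hemicontinuous.*

A *feasible program* from $x$ is a sequence $\langle x_t,c_t\rangle$, with $x_0=x$ and $c_t\in\mathbb R^H_+$, such that
$$x_{t+1}\in\Phi(x_t),\qquad \sum_i c^i_t=F(x_t)-C(x_t,x_{t+1}),\qquad t\ge0. \tag{2.1}$$
*Net output* is $g(x)=F(x)-C(x,x)$; it may be negative. We fix $B>0$ with $F(x)-C(x,y)\le B$ for all $x,y$.

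The *aggregative model* is the case $X=[0,k]$, $\Omega=X\times X$, $C(x,y)=y$ and $F=f$, where $f$ is continuous and increasing, $f(0)=0$ and $f(k)\le k$. The framework does not cover leisure or wealth in the utility function. Nor does it cover technologies, such as ageing vintages, in which a stock cannot be held unchanged.

### 2 b. Preferences

A *stream* is a bounded sequence of non-negative numbers. Each consumer has a utility function $U$ from streams to $\mathbb R_+$, which is recursive in the sense of Koopmans (1960).

(U.1) *For each $b>0$, $U$ is continuous on $[0,b]^\infty$ in the product topology, and $U(c,c,\dots)=c$ for all $c\ge0$.*

(U.2) *$U(c_0,c_1,\dots)=W(c_0,U(c_1,c_2,\dots))$, where $W$ is strictly increasing in each argument on $\mathbb R_+^2$.*

The last part of (U.1) is only a normalization: utility is measured by the equivalent constant consumption. It follows from (U.1) and (U.2) that $U$ is increasing, and that $W(c,m)=U(c,m,m,\dots)$ is continuous. A consumer is *additive* if
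$$u(U(c_0,c_1,\dots))=(1-\delta)\sum_{t\ge0}\delta^tu(c_t)$$
for some $\delta\in(0,1)$ and some continuous, strictly increasing $u$. He is *linear* if $u(c)=c$.

The *continuation utilities* of a stream are $m_t=U(c_t,c_{t+1},\dots)$. For any bounded non-negative sequence $\langle a_t\rangle$,
$$a_t\le W(c_t,a_{t+1})\ \text{ for all } t\quad\text{implies}\quad a_t\le m_t\ \text{ for all } t, \tag{2.2}$$
and likewise with both inequalities reversed. Indeed, iteration gives $a_t\le U(c_t,\dots,c_{T-1},a_T,a_T,\dots)$, and the right side tends to $m_t$ as $T\to\infty$.

A feasible program is *optimal* if no feasible program from the same stock gives every consumer at least as much utility, and some consumer more. Its *state* at date $t$ is $z_t=(x_t,m_t)$, where $m_t=(m^1_t,\dots,m^H_t)$. Let $Z$ be the set of initial states of optimal programs.

A pair $(x,m)$ is a *stationary optimal state* if the program with $x_t=x$ and $c_t=m$ for all $t$ is optimal. Let $G$ be the set of these states, and $d$ the distance in $X\times\mathbb R^H$. The economy is *stable* if $G$ is non-empty and $d(z_t,G)\to0$ along every optimal program.

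### 2 c. Acyclicity

A cost function is *acyclic* if, for every cycle $x_0,x_1,\dots,x_N=x_0$ in $X$,
$$\sum_{t=0}^{N-1}C(x_t,x_{t+1})\ge\sum_{t=0}^{N-1}C(x_t,x_t). \tag{2.3}$$
A consumer is *acyclic* if, for every $N\ge1$ and every stream of period $N$,
$$\sum_{t=0}^{N-1}c_t\ge\sum_{t=0}^{N-1}m_t. \tag{2.4}$$

Neither condition involves $F$ or $\Omega$. The aggregative cost function satisfies (2.3) with equality, and a linear consumer satisfies (2.4) with equality. Wider classes are identified in Section 5.

## 3. A General Stability Result

### 3 a. Some Preliminary Results

**Lemma 3.1:** (i) *There is an optimal program from every stock.* (ii) *Along an optimal program, $z_t\in Z$ for all $t$.* (iii) *$Z$ is compact.*

*Proof:* The feasible programs from a given stock form a non-empty compact set in the product topology. A maximizer of $\sum_iU_i$ on this set is optimal, which proves (i). By (U.2), a Pareto improvement of a continuation is a Pareto improvement of the whole program, which proves (ii).

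For (iii), take a sequence of optimal programs with initial states $(x^\nu,m^\nu)$. Along a subsequence they converge to a feasible program, with initial state $(x,m)=\lim(x^\nu,m^\nu)$. Suppose that this program is dominated by a feasible program $\langle y_t,e_t\rangle$ from $x$. A consumer who strictly gains has positive consumption at some date. By sharing a little of it among the others, we may suppose that everyone strictly gains.

Put $y^\nu_0=x^\nu$, and let $y^\nu_{t+1}$ be a point of $\Phi(y^\nu_t)$ nearest to $y_{t+1}$. By (F.2) and induction, $y^\nu_t\to y_t$ for each $t$. Divide the resulting consumption in the proportions of $e_t$ (in any proportions if $e_t=0$). These feasible programs converge to $\langle y_t,e_t\rangle$. For large $\nu$ they give every consumer more than his utility in $m^\nu$, a contradiction. So $(x,m)\in Z$. ||

Define the *surplus* of a state by
$$\ell(x,m)=\sum_im^i-g(x).$$

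**Lemma 3.2:** *$\ell\ge0$ on $Z$, and $G=\{z\in Z:\ell(z)=0\}$.*

*Proof:* Let $(x,m)\in Z$ and $\ell(x,m)\le0$. Then $g(x)\ge0$, so $x\in\Phi(x)$. It is therefore feasible to keep the stock at $x$ and to give consumer $i$ the constant consumption $m^i-\ell(x,m)/H$. If $\ell(x,m)<0$, this dominates an optimal program, which is impossible. If $\ell(x,m)=0$, it yields the utilities $m$, so it is optimal and $(x,m)\in G$. Conversely, a state in $G$ lies in $Z$, and it has zero surplus by (2.1). ||

The next lemma extends the two inequalities from cycles to arbitrary paths, at a bounded cost.

**Lemma 3.3:** (i) *If $C$ is acyclic, then for every sequence $\langle x_t\rangle$ in $X$ and every $T$,*
$$\sum_{t<T}[C(x_t,x_t)-C(x_t,x_{t+1})]\le M_0\equiv\max C-\min C .$$
(ii) *If consumer $i$ is acyclic, there is $M_i\ge0$ such that, for every stream in $[0,B]$ and every $T$,*
$$\sum_{t<T}(m_t-c_t)\le M_i .$$

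*Proof:* For (i), apply (2.3) to the cycle $x_0,\dots,x_T,x_0$.

For (ii), use (U.1) to choose $j$ such that consuming $B+1$ for $j$ periods, and nothing afterwards, has utility at least $B$. Consider the periodic stream that repeats the block consisting of $c_0,\dots,c_{T-1}$ followed by $j$ periods of $B+1$. Let $\hat m_t$ be its continuation utilities. Then $\hat m_T\ge B\ge m_T$, so $\hat m_t\ge m_t$ for $t<T$ by (U.2). By (2.4),
$$\sum_{t<T}m_t\le\sum_{t<T+j}\hat m_t\le\sum_{t<T}c_t+j(B+1).$$
Take $M_i=j(B+1)$. ||

### 3 b. Stability of Optimal Programs

**Theorem 3.1 (Stability):** *Suppose that the cost function and all consumers are acyclic, and let $M=M_0+M_1+\dots+M_H$. Then every optimal program satisfies*
$$\sum_{t=0}^\infty\ell(z_t)\le M, \tag{3.1}$$
*and the economy is stable. Moreover, for each $\varepsilon>0$ there is $N(\varepsilon)$ such that every optimal program has $d(z_t,G)<\varepsilon$ in all but at most $N(\varepsilon)$ periods.*

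*Proof:* By (2.1), $g(x_t)=\sum_ic^i_t+C(x_t,x_{t+1})-C(x_t,x_t)$. Hence
$$\ell(z_t)=\sum_i(m^i_t-c^i_t)+[C(x_t,x_t)-C(x_t,x_{t+1})]. \tag{3.2}$$
By Lemma 3.3, the partial sums of (3.2) are at most $M$. By Lemmas 3.1 and 3.2, $\ell(z_t)\ge0$ for all $t$. This proves (3.1).

In particular, $\ell(z_t)\to0$. Since $Z$ is compact and $\ell$ is continuous, $G$ is non-empty by Lemma 3.2. The set $\{z\in Z:d(z,G)\ge\varepsilon\}$ is compact and $\ell$ is positive on it, so $\ell\ge\theta$ there for some $\theta>0$. By (3.1), an optimal program visits this set at most $M/\theta$ times. ||

*Remarks:* (i) An additive consumer with concave $u$ is acyclic (Proposition 5.1). So Theorem 6.1 of Mitra and Ray (1984) is the case of one such consumer in the aggregative model. Their example of an optimal program that oscillates within the set of stationary optimal stocks shows that convergence to a point cannot be asserted in general.

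(ii) The reduced-form utility $r(x,y)=u(F(x)-C(x,y))$ need not be additively acyclic under our hypotheses. Let $C(x,y)=y_1+y_2$, and let $u$ be strictly concave. Let $y$ be a stock with $g(y)\ge0$ that is dearer but less productive than $x$. Then $r(x,y)+r(y,x)>r(x,x)+r(y,y)$.

(iii) Inequality (3.1) also holds for programs that are optimal subject to participation constraints $m^i_t\ge b_i(x_t)$, for arbitrary functions $b_i$. For if $\ell(z_t)<0$, switching at date $t$ to the stationary program of Lemma 3.2 benefits everyone and respects all these constraints.

## 4. Necessity of the Acyclicity Conditions

### 4 a. Costs

**Theorem 4.1:** *Suppose that $C$ is not acyclic, and let $\Omega=X\times X$. For every $\delta\in(0,1)$ there is a continuous $F$, with $\Phi(x)=X$ for all $x$, such that the economy with one linear consumer with discount factor $\delta$ has no stationary optimal state.*

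*Proof:* Put $D(x,y)=C(x,x)-C(x,y)$. For $\beta\in(\delta,1)$, let $v(x)$ be the maximum of $\sum_t\beta^tD(x_t,x_{t+1})$ over all sequences in $X$ that start at $x$. Then $v$ is continuous, and
$$v(x)=\max_y\,[D(x,y)+\beta v(y)]. \tag{4.1}$$
By hypothesis, $D$ has a positive average over some cycle. Any stock can join this cycle in one step and then follow it forever. Hence we can fix $\beta$ so close to one that $v>0$ on all of $X$.

Define
$$F(x)=K+C(x,x)+\Big(\frac\beta\delta-1\Big)v(x),\qquad V(x)=K+(1-\delta)\frac\beta\delta\,v(x),$$
with $K$ so large that every transition is feasible. By (4.1),
$$V(x)=\max_y\,\{(1-\delta)[F(x)-C(x,y)]+\delta V(y)\}.$$
So $V(x)$ is the maximal utility from $x$, and $Z$ is the graph of $V$. But
$$\ell(x,V(x))=V(x)-g(x)=(1-\beta)v(x)>0$$
for every $x$. By Lemma 3.2, $G$ is empty. ||

### 4 b. Preferences

For preferences, necessity can be shown without leaving the aggregative model.

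**Theorem 4.2:** *Suppose that a consumer is not acyclic. Then there is a bounded, continuous, strictly increasing $f$, with $f(0)=0$, such that the aggregative model with this consumer alone has a periodic optimal program that stays at a positive distance from $G$.*

*Proof:* Among the streams that violate (2.4), choose one, $\langle c_t\rangle$, with the smallest period $N$. It is not identically zero, so $m_t>0$ for all $t$. Let $\varepsilon>0$ be the average of $m_t-c_t$. Define sequences of period $N$ by
$$p_{t+1}-p_t=m_t-\varepsilon-c_t,\qquad q_t=p_{t+1}+c_t=p_t+m_t-\varepsilon .$$
They are determined up to a common additive constant. We shall make $p_t$ the optimal stock and $q_t$ its output.

We first claim that
$$W(q_t-p_r,\,m_r)\le m_t\quad\text{whenever } q_t\ge p_r . \tag{4.2}$$
If $r\equiv t+1 \pmod N$, there is equality. Otherwise we may take $r\le t\le r+N-2$. Suppose that (4.2) fails, and consider the stream that repeats the block $c_r,\dots,c_{t-1},q_t-p_r$. By (2.2), its continuation utilities over one block are at least $m_r,\dots,m_t$. Its total consumption over the block is
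$$\sum_{s=r}^t(q_s-p_s)=\sum_{s=r}^t(m_s-\varepsilon).$$
So it violates (2.4) with a period shorter than $N$. This contradiction proves (4.2).

Let $r$ minimize $p_r$. Then $q_t\ge p_{t+1}\ge p_r$, so (4.2) and $m_r>0$ give $W(q_t-p_r,0)<m_t$ for all $t$. Choose the additive constant to make this $p_r$ positive, and so small that
$$W(q_t,0)<m_t\quad\text{for all } t. \tag{4.3}$$
Extend $W$ to $c<0$ by $W(c,m)=W(0,m)+Kc$, with $K>0$ so large that the inequality in (4.2) holds for all $t$ and $r$. Let $L$ be a bounded, continuous, strictly increasing function on $\mathbb R_+$, with $L(0)=0$ and $L(p_r)\ge m_r$ for all $r$. For $y,v\ge0$, put
$$\Psi(y,v)=\max\Big\{v-L(y),\ \max_t\,[W(q_t-y,v)-m_t]\Big\}.$$

The function $\Psi$ is continuous, strictly increasing in $v$ and strictly decreasing in $y$. By (4.3), $\Psi(y,0)\le0\le\Psi(y,L(y))$. So the equation $\Psi(y,V(y))=0$ defines a bounded, continuous, strictly increasing function $V$, with $V(0)=0$. By (4.2) and its case of equality, $V(p_r)=m_r$ for all $r$.

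Now let
$$J(q)=\max_{0\le y\le q}W(q-y,V(y)).$$
This function is continuous and strictly increasing, and $J(0)=0$. We have $J(q_t)\le m_t$ by the definition of $V$, and $y=p_{t+1}$ gives equality. If $v^*=\sup V$, then as $y\to\infty$,
$$J(y+v^*+1)\ge W(v^*+1,V(y))\to W(v^*+1,v^*)>v^*.$$
Hence $f=J^{-1}\circ V$ is well defined, bounded, continuous and strictly increasing, with $f(0)=0$ and $f(p_t)=q_t$. Take $k$ larger than $\sup f$ and all the $p_t$.

Along any feasible program,
$$V(x_t)=J(f(x_t))\ge W\big(f(x_t)-x_{t+1},V(x_{t+1})\big).$$
By (2.2) with the inequalities reversed, its utility is at most $V(x_0)$. The program $\langle p_t,c_t\rangle$ is feasible and has utility $m_0=V(p_0)$, so it is optimal. Its surplus at every date is $m_t-(q_t-p_t)=\varepsilon$, whereas $\ell$ is continuous and vanishes on $G$. ||

Theorems 3.1, 4.1 and 4.2 together give the following characterization.

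**Corollary 4.1:** (a) *For a cost function $C$, the following are equivalent:*

(i) *$C$ is acyclic;*

(ii) *every economy with cost function $C$ and acyclic consumers is stable;*

(iii) *for some $\delta\in(0,1)$, every economy with cost function $C$ and one linear consumer with discount factor $\delta$ has a stationary optimal state.*

(b) *For a consumer, the following are equivalent:*

(i) *he is acyclic;*

(ii) *every economy with acyclic costs, inhabited by him alone or together with acyclic consumers, is stable;*

(iii) *every aggregative model inhabited by him alone is stable.*

*Remark:* By part (a), existence of stationary optimal states and stability of optimal programs are the same property of a cost function, once they are required for every production function.

## 5. Acyclic Preferences and Technologies

### 5 a. Preferences

When there is $c\ge0$ with $W(c,b)=a$, denote it by $E(a,b)$. Thus $c_t=E(m_t,m_{t+1})$ and $E(a,a)=a$. A consumer is *normal* if
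$$E(a,b)+E(a',b')\le E(a,b')+E(a',b) \tag{5.1}$$
whenever $a<a'$, $b<b'$ and all four terms are defined. He is *strictly normal* if the inequality is always strict. In words, a better-off consumer needs more current consumption to compensate for a given fall in future utility. For smooth $W$ with positive partial derivatives, this holds when $W_2/W_1$ is non-decreasing in current consumption.

**Proposition 5.1:** (i) *A normal consumer is acyclic.* (ii) *An additive consumer is acyclic if and only if $u$ is concave. He is strictly normal if $u$ is strictly concave.*

*Proof:* (i) We must show that $\sum_t[E(m_t,m_{t+1})-m_t]\ge0$ over any cycle along which $E$ is defined. The sum is zero for a cycle of length one. In a longer cycle, let $m$ be a largest element, preceded by $a$ and followed by $b$. Then
$$W(0,b)\le W(0,m)\le a\le m=W(E(m,b),b),$$
so $E(a,b)$ is defined. By (5.1), $E(a,b)+m\le E(a,m)+E(m,b)$; this is an identity if $a=m$ or $b=m$. So deleting $m$ does not increase the sum, and the result follows by induction.

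(ii) Let $\chi=u^{-1}$. Then $E(a,b)=\chi\big([u(a)-\delta u(b)]/(1-\delta)\big)$. This satisfies (5.1) if $\chi$ is convex, and strictly so if $\chi$ is strictly convex.

Conversely, apply (2.4) to a stream of period two with $u(c_0)=p$ and $u(c_1)=q$. We obtain
$$\chi\Big(\frac{p+\delta q}{1+\delta}\Big)+\chi\Big(\frac{q+\delta p}{1+\delta}\Big)\le\chi(p)+\chi(q).$$
The new arguments have the same sum as $p$ and $q$, and their difference is smaller by the factor $(1-\delta)/(1+\delta)$. Iteration gives $2\chi((p+q)/2)\le\chi(p)+\chi(q)$. Being continuous, $\chi$ is convex. ||

The first computation in (ii) shows normality for any aggregator that is an increasing function of $u(c)+\psi(m)$, with $u$ concave and $u,\psi$ increasing. This includes the preferences of Koopmans, Diamond and Williamson (1964) and of Epstein and Hynes (1983).

Strict normality rules out persistent jumps in consumption, even between points of $G$.

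**Theorem 5.1:** *Suppose that the cost function and all consumers are acyclic, and consider an optimal program. If consumer $i$ is strictly normal, then $c^i_{t+1}-c^i_t\to0$ and $c^i_t-m^i_t\to0$. If all consumers are strictly normal and $G$ is at most countable, then $c_t$ converges to the consumption vector of a stationary optimal state.*

*Proof:* By (3.2), Lemma 3.3 and $\ell(z_t)\ge0$,
$$\sum_{t<T}(m^i_t-c^i_t)\ge-M\quad\text{for all }T. \tag{5.2}$$
Drop the index $i$, and let
$$\Theta=\{(a,b):0\le b\le B,\ W(0,b)\le a\le W(B,b)\}.$$
On this compact set, $E$ is continuous with values in $[0,B]$. If $(a,b)\in\Theta$, then $(a,a)$ and $(b,b)$ are in $\Theta$. The horizontal and vertical sections of $\Theta$ are intervals, so $(a,\bar m)$ and $(\bar m,b)$ are also in $\Theta$, where $\bar m=(a+b)/2$. By strict normality and compactness, for each $\varepsilon>0$ there is $\theta>0$ such that, on $\Theta$,
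$$E(a,\bar m)+E(\bar m,b)\le E(a,b)+\bar m-\theta\quad\text{whenever } |a-b|\ge\varepsilon. \tag{5.3}$$

Suppose that $|m_{t+1}-m_t|\ge\varepsilon$ infinitely often. At each such date, with $(a,b)=(m_t,m_{t+1})$, replace $c_t$ by the two consecutive terms $E(a,\bar m)$ and $E(\bar m,b)$. By (2.2), the continuation utilities of the new stream are the old ones, with the midpoints inserted. By (5.3), each insertion raises the sum of utility minus consumption by at least $\theta$. In view of (5.2), the new partial sums are unbounded above, contrary to Lemma 3.3.

Hence $m_{t+1}-m_t\to0$. Uniform continuity of $E$ on $\Theta$ gives $c_t-m_t\to0$, and so $c_{t+1}-c_t\to0$.

If all consumers are strictly normal, the utility vectors form a bounded sequence whose steps tend to zero, so their set of limit points is connected. By Theorem 3.1, this set lies in the projection of $G$. If $G$ is at most countable, it is a single point. ||

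### 5 b. Technologies

Any cost of the form $C(x,y)=a(x)+b(y)+\sigma(x,y)$, with $\sigma\ge0$ and $\sigma(x,x)=0$, is plainly acyclic. So is any submodular cost on an interval, by the deletion argument of Proposition 5.1. A sum of acyclic costs for separate groups of capital goods is again acyclic.

The usual model of costly gross investment can be classified completely. Let there be $n$ capital goods, with depreciation rates $\eta_j\in(0,1]$. Products and quotients of vectors are taken coordinate by coordinate. Let
$$C(x,y)=h\big([y-(1-\eta)x]^+\big), \tag{5.4}$$
where $h:\mathbb R^n_+\to\mathbb R$ is continuous and non-decreasing. For each value $\rho$ among the $\eta_j$, let $I_\rho$ be the part of a vector $I$ that refers to the goods depreciating at rate $\rho$. Call $h$ *separable by durability* if $h(I)=\sum_\rho h_\rho(I_\rho)$. In that case, put
$$\kappa(x)=\sum_\rho h_\rho(\rho x_\rho)/\rho. \tag{5.5}$$

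**Theorem 5.2:** *If $h$ is convex and separable by durability, then (5.4) satisfies (2.3) for every cycle in $\mathbb R^n_+$. If $\eta_j<1$ for all $j$, the converse also holds.*

*Proof:* Let $I=[y-(1-\eta)x]^+$. Then $\rho y_\rho\le\rho I_\rho+(1-\rho)\rho x_\rho$. Since $h_\rho$ is convex and non-decreasing,
$$h_\rho(\rho y_\rho)\le\rho\,h_\rho(I_\rho)+(1-\rho)\,h_\rho(\rho x_\rho).$$
Dividing by $\rho$ and summing, we obtain $C(x,y)-C(x,x)\ge\kappa(y)-\kappa(x)$. This gives (2.3).

For the converse, suppose first that $h$ is smooth on the open orthant. Fix $I\gg0$, put $x=I/\eta$, and let $Q_{jl}=(1-\eta_j)h_{jl}(I)$, where $h_{jl}$ denotes a second derivative. For a cycle $x_t=x+sw_t$, Taylor's formula gives
$$\sum_t[C(x_t,x_{t+1})-C(x_t,x_t)]=-s^2\sum_tw_t^{\top}Q(w_{t+1}-w_t)+o(s^2),$$
because the terms involving only one argument of $C$ cancel round the cycle. Thus
$$\sum_tw_t^{\top}Q(w_{t+1}-w_t)\le0$$
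for every cycle $\langle w_t\rangle$ in $\mathbb R^n$.

Cycles of length two give $w^\top Qw\ge0$. Next take finer and finer polygons inscribed in the unit circle of the $(j,l)$ plane, traversed in either direction. The sums tend to $\pm\pi(Q_{jl}-Q_{lj})$, so $Q$ is symmetric. This means that $(\eta_j-\eta_l)h_{jl}=0$, and so $h$ is separable by durability. Each diagonal block of $Q$ is a positive multiple of the corresponding block of the Hessian, so $h$ is convex.

For general $h$, let $h^\varepsilon(I)=\int h(I+\varepsilon\xi)\psi(\xi)\,d\xi$, where $\psi$ is a smooth density supported in $[0,1]^n$. The preceding argument used only cycles with $x_{t+1}\ge(1-\eta)x_t$. Translating such a cycle by $\varepsilon\xi/\eta$ adds $\varepsilon\xi$ to every argument of $h$ in (2.3). So the inequalities used hold for $h^\varepsilon$, which is therefore convex and separable by durability on the open orthant. Both properties pass to the limit as $\varepsilon\to0$, and extend to the boundary by continuity. ||

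**Example 5.1:** Let $n=2$, $X=[0,k]^2$ and $\eta_1<\eta_2<1$. With $h(I)=I_1^2+I_2^2$, every economy with acyclic consumers is stable. With the convex but joint cost $h(I)=(I_1+I_2)^2$, the proof above yields arbitrarily small cycles that violate (2.3). So for each discount factor, some production function leaves a linear consumer with no stationary optimal state. The function constructed in Theorem 4.1 is non-decreasing here, because $C(x,x)$ and $D(x,y)$, and hence $v$, are non-decreasing in $x$.

## 6. Asymptotic Stability when the Technology is Convex

We now give conditions under which the long-run state depends neither on the initial stock nor on the initial distribution of welfare. The following are assumed in this section only.

(C.1) *$X=[0,k]^n$, $\Omega=X\times X$, and $C$ is given by (5.4). The function $h$ is convex and separable by durability, $h(0)=0$, and $h(I)>0$ for $I\ne0$.*

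(C.2) *$F$ is continuous, non-negative, non-decreasing and concave. It is strictly concave on the set where it is positive.*

(C.3) *Each consumer is acyclic. For some continuous, strictly increasing $\varphi$, his aggregator $A(c,v)=\varphi(W(c,\varphi^{-1}(v)))$ is concave in $c$, has a continuous derivative $A_1$ where $c>0$, and has a continuous derivative $A_2\in(0,1)$ on its whole domain.*

The *discount factor* of consumer $i$ at constant consumption $m$ is $\delta_i(m)=A_2(m,\varphi(m))$, computed from his own $A$ and $\varphi$.

(C.4) *Each $\delta_i$ is non-increasing, and no two of these functions are constant at the same value on intervals of positive length.*

(C.5) *There are $w\in X$ and $R>1$ such that $\gamma\equiv F(w)-h((R-1+\eta)w)>0$, and $R\,\delta_i(0)>1$ for all $i$.*

Assumption (C.4) covers the increasing marginal impatience of Lucas and Stokey (1984). It also covers one additive consumer, or several with distinct discount factors. Assumption (C.5) says that some stock can expand by the factor $R$. It is a strict form of the $\delta$-productivity of Mitra and Ray (1984).

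These assumptions imply (F.2). Clearly $0\in\Phi(x)$. Let $y\in\Phi(x)$ and $x^\nu\to x$. If $F(x)>0$ and $0<\lambda<1$, then $C(x,\lambda y)\le\lambda C(x,y)<F(x)$, so $\lambda y\in\Phi(x^\nu)$ for large $\nu$. If $F(x)=0$, then $y\le(1-\eta)x$, and the points $\min\{y,(1-\eta)x^\nu\}\in\Phi(x^\nu)$ tend to $y$.

Call consumer $i$ *active* in the state $(x,m)$ if $m^i>0$.

**Lemma 6.1:** *Let $(x,m)\in G$. If $m=0$, then $x=0$. If $m\ne0$, then $\delta_i(m^i)$ has the same value $\beta$ for all active consumers, and $x$ maximizes $\beta g-(1-\beta)\kappa$ on $X$.*

*Proof:* Let $m=0$. Moving to the zero stock costs nothing, so optimality requires $F(x)=0$. Since $g(x)=0$, we get $h(\eta x)=0$, and so $x=0$.

Let $m\ne0$, and consider an active consumer $i$. Apply the implicit function theorem to the identity $\varphi(a)=A(a,\varphi(a))$. It shows that $\varphi$ is continuously differentiable near $m^i$, with $\varphi'=A_1/(1-A_2)>0$. Hence
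$$W_i(m^i+\Delta_0,\,m^i+\Delta_1)=m^i+(1-\delta_i(m^i))\Delta_0+\delta_i(m^i)\Delta_1+o(|\Delta_0|+|\Delta_1|). \tag{6.1}$$

Suppose that $i$ and $j$ are active and $\delta_i(m^i)>b>\delta_j(m^j)$. Let $i$ pay $j$ the amount $\alpha b$ at date zero, and receive $\alpha(1-b)$ from $j$ at every later date. By (6.1), both gain for small $\alpha>0$, contrary to optimality. So there is a common value $\beta$.

Now take $y\in X$, and put $x'=x+\alpha(y-x)$ with $0<\alpha\le\min_j\eta_j$. The goods with depreciation rate $\rho$ require the investment $(1-\alpha/\rho)\rho x_\rho+(\alpha/\rho)\rho y_\rho$. By convexity of $h$ and concavity of $g$,
$$C(x,x')-C(x,x)\le\alpha[\kappa(y)-\kappa(x)],\qquad g(x')-g(x)\ge\alpha[g(y)-g(x)].$$
Move to $x'$, stay there, and assign all changes in consumption to one active consumer. For small $\alpha$ this is feasible, so it cannot benefit him. By (6.1), $\beta[g(y)-g(x)]\le(1-\beta)[\kappa(y)-\kappa(x)]$. ||

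**Lemma 6.2:** *Let $(x,m)$ and $(\hat x,\hat m)$ be in $G$, with $m\ne0$, $\hat m\ne0$ and associated factors $\beta$, $\hat\beta$. Suppose that $\delta_i(m^i)\le\beta$ and $\delta_i(\hat m^i)\le\hat\beta$ for every $i$ who is active in either state. Then the two states coincide. In particular, a state in $G$ is determined by its set of active consumers.*

*Proof:* Suppose that $\beta>\hat\beta$. If $m^i>0$, then $\delta_i(m^i)=\beta>\delta_i(\hat m^i)$, so $m^i<\hat m^i$. Summing, $g(x)<g(\hat x)$. But $x$ maximizes $[\beta/(1-\beta)]g-\kappa$, and $\hat x$ maximizes $[\hat\beta/(1-\hat\beta)]g-\kappa$. Adding the two resulting inequalities gives $g(x)\ge g(\hat x)$, a contradiction. By symmetry, $\beta=\hat\beta$.

Since $F$ is positive at both stocks, strict concavity gives $x=\hat x$. Hence $\sum_im^i=\sum_i\hat m^i$. If $m^i<\hat m^i$, then $\beta=\delta_i(\hat m^i)\le\delta_i(m^i)\le\beta$, so $\delta_i$ equals $\beta$ on an interval. The same holds if $m^i>\hat m^i$. If $m\ne\hat m$, at least two coordinates differ, contrary to (C.4).

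For the last statement, equal non-empty active sets satisfy the hypothesis, and Lemma 6.1 covers the empty set. ||

For a stream with continuation utilities $m_t$, put $v_t=\varphi(m_t)$, and define the *marginal utility* of date $t$ by
$$\mu_t=A_1(c_t,v_{t+1})\prod_{r<t}A_2(c_r,v_{r+1}).$$
Here $A_1(0,v)$ is the right derivative, which may be infinite. Thus $\mu_t>0$, and $\mu_t$ is finite if $c_t>0$.

**Lemma 6.3:** (i) *If $c_s>0$, $t\neq s$, $p>0$ and $p\mu_t>\mu_s$, then lowering $c_s$ by $\alpha$ and raising $c_t$ by $p\alpha$ increases utility for all small $\alpha>0$.* (ii) *If the stream of consumer $i$ converges to $m$, then $\liminf\mu_t^{1/t}\ge\delta_i(m)$. If also $m>0$, then $\mu_t^{1/t}\to\delta_i(m)$.*

*Proof:* (i) As a function of $(c_s,c_t)$ alone, $\varphi\circ U$ is a finite composition of the aggregator $A$. Its right derivative in $c_t$ is $\mu_t$. Its derivative in $c_s$ is jointly continuous where $c_s>0$, and equals $\mu_s$ at the given stream. So the increase in $c_t$, made first, gains at least $p\mu\alpha$ for any finite $\mu<\mu_t$ and small $\alpha$. The decrease in $c_s$ then loses $\mu_s\alpha+o(\alpha)$.

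(ii) We have $m_t\to m$, so the factors $A_2(c_r,v_{r+1})$ tend to $\delta_i(m)$. By concavity, $A_1(c_t,v_{t+1})\ge A(c_t+1,v_{t+1})-A(c_t,v_{t+1})$, and the right side has a positive limit. If $m>0$, then $A_1(c_t,v_{t+1})$ itself has a finite positive limit. ||

**Theorem 6.1:** *Under (C.1)–(C.5), there is exactly one stationary optimal state $(x^*,m^*)$ with $m^*\neq0$ whose factor $\beta$ satisfies $\delta_i(m^{*i})\le\beta$ for every consumer. Every optimal program with $m^i_0>0$ for all $i$ satisfies $x_t\to x^*$ and $c_t\to m^*$.*

*Proof:* By Lemma 6.2 there is at most one such state. Optimal programs with $m_0\gg0$ exist: since $F(w)>0$, some program from $w$ gives everyone positive utility, and we may maximize $\sum_iU_i$ among the programs that are at least as good for everyone. It therefore suffices to show that any optimal program with $m_0\gg0$ converges to a state of the kind described.

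We first show that it converges. By Lemma 6.2, $G$ is finite. Let $\zeta_t$ be a point of $G$ nearest to $z_t$. By Theorems 5.2 and 3.1, $d(z_t,\zeta_t)\to0$. Suppose that a pair $(\zeta,\zeta')$ occurs infinitely often as $(\zeta_t,\zeta_{t+1})$. Since $m^i_t\ge W_i(0,m^i_{t+1})$, and $W_i(0,b)>0$ for $b>0$, every consumer active in $\zeta'$ is active in $\zeta$. So the active sets of $\zeta_t$ are eventually non-increasing, and hence eventually constant. By Lemma 6.2, $z_t$ converges to some $(x,m)\in G$. Passing to the limit in $m^i_t=W_i(c^i_t,m^i_{t+1})$ shows that $c_t\to m$.

Next we show that $m\ne0$. Suppose otherwise. Then $x_t\to0$, and aggregate consumption $e_t=\sum_ic^i_t$ tends to zero without being identically zero. So there is a date $s$ with $e_s>0$ and $e_t\le\gamma$ for all $t>s$. Choose $i$ with $c^i_s>0$. For a large integer $N$ and a small $\alpha>0$, replace $x_t$ by
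$$x'_t=(1-\lambda_t)x_t+\lambda_tw,\qquad \lambda_t=\alpha R^{\,t-s-1},\qquad s<t\le s+N,$$
and leave the other stocks unchanged. Let $e'_t$ be the new aggregate consumption.

At date $s$, convexity of $C$ gives $e'_s\ge e_s-\alpha K$, where $K=\max C$. For $s<t<s+N$,
$$x'_{t+1}-(1-\eta)x'_t\le(1-\lambda_t)[x_{t+1}-(1-\eta)x_t]+\lambda_t(R-1+\eta)w,$$
so $e'_t\ge(1-\lambda_t)e_t+\lambda_t\gamma\ge e_t$. At $t=s+N$, joint concavity of $F(x)-C(x,y)$ gives
$$e'_t\ge e_t+\lambda_t[F(w)-C(w,x_{t+1})-e_t].$$
The bracket tends to $F(w)\ge\gamma$ as $N\to\infty$, so it exceeds $\gamma/2$ for large $N$.

Assign all these changes to consumer $i$. He loses at most $\alpha K$ at date $s$, and gains at least $\alpha R^{N-1}\gamma/2$ at date $s+N$. By Lemma 6.3 (ii) and (C.5), $R^N\mu^i_{s+N}\to\infty$. By Lemma 6.3 (i), he is better off if $N$ is large and then $\alpha$ is small. This contradicts optimality.

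Thus $m\ne0$. Let $\beta$ be the associated factor, and let $j$ be an active consumer. Suppose that some inactive consumer $i$ has $\delta_i(0)>\beta$. Since $m^i_0>0$, there is a date $s$ with $c^i_s>0$. By Lemma 6.3 (ii), $\mu^i_t/\mu^j_t\to\infty$. So there are $t>s$ with $c^j_t>0$, and $p>0$, such that
$$\mu^i_s/\mu^i_t<p<\mu^j_s/\mu^j_t .$$
Let $i$ lend $\alpha$ to $j$ at date $s$, and be repaid $p\alpha$ at date $t$. By Lemma 6.3 (i), both gain for small $\alpha$, again contradicting optimality. Hence $\delta_i(m^i)\le\beta$ for all $i$. ||

*Remark:* The case $n=1$, $\eta=1$, $h(I)=I$ is the one-sector economy with many consumers studied by Lucas and Stokey (1984) and by Benhabib, Jafarey and Nishimura (1988). Under (C.2)–(C.5), Theorem 6.1 shows that normality and increasing marginal impatience give global, and not only local, stability in that economy. Of our results, this is the one closest to the continuous-time theorems of Epstein (1987).
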